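# Random Angles in a Convex Cone: The Mean Adapted Threshold for Outlier Identification Is Valid and Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROMA algorithm of Menon and Kalyani identifies outliers for robust PCA by thresholding angles. Its threshold is derived for outliers spread over the whole sphere. For images, which occupy only a cone, they recentre the threshold at the sample mean angle and leave its width unchanged. We ask whether this is legitimate, and show that it is for every convex cone. For $n\ge12$, the angle between two uniform directions in any convex cone of $\mathbb R^n$ has variance at most $1/(n-2)$, the value ROMA assumes and half of what concentration of measure gives. We also find the exact worst case exponents of both tails for every mean angle. It follows that the adapted threshold a) removes all outliers with probability tending to one, uniformly over cones, ranks and outlier fractions, b) has the best possible width to leading order, and c) can recover the inlier set exactly from just two inliers, at ranks close to $n$.

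## I. Introduction

Principal component analysis (PCA) can be ruined by a few points lying far from the subspace of interest. In the outlier model of robust PCA, each of $N$ points in $\mathbb R^n$ is either an inlier from an unknown subspace or an outlier, and the task is to tell which. The algorithm ROMA [1] does this without parameters. The angle between two random directions is nearly Gaussian with mean $\pi/2$ and variance $1/(n-2)$ [2]. ROMA therefore rejects any point whose smallest angle with the others exceeds

$$\zeta=\frac\pi2-\frac{C_N}{\sqrt{n-2}},\qquad C_N=F_{\mathcal N}^{-1}\Big(1-\frac1{2N^2(N-1)}\Big)\sim\sqrt{6\log N},$$

where $F_{\mathcal N}$ is the standard normal cdf.

This threshold fails on nonnegative data, whose angles lie well below $\pi/2$. In all their real data experiments, Menon and Kalyani replace $\pi/2$ by the sample mean angle and keep the margin $C_N/\sqrt{n-2}$ [1, Sec. VI-A]. They give no analysis of this step. It presumes that confining data to a cone moves the angles without spreading them. This paper asks whether that is true.

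### A. Related work

The guarantees for random outliers in [1], in coherence pursuit [3] and in subspace clustering [4], [5] take the outliers to be isotropic. The structured outliers of [1], [3] are clustered, but remain nearly orthogonal to the inliers. Neither model covers inliers and outliers that share an unknown cone.

The smallest angle has been analysed on the whole sphere [2] and under von Mises–Fisher and Watson laws [6]. Inner products of isotropic log-concave vectors are treated in [7], [8], and the intrinsic volumes of a cone concentrate by [9]. For the angle in an arbitrary cone, the best bound we know comes from Bakry–Émery theory [10], and has variance $2/(n-2)$. The factor 2 matters here. It bounds the failure probability of the adapted threshold by $N^2e^{-C_N^2/4}=N^{1/2+o(1)}$, which says nothing.

Our main tool is the improved Poincaré inequality with which Cordero-Erausquelin, Fradelizi and Maurey proved the Gaussian (B)-theorem [11]. The concavity step in Lemma 3 is their argument, and the use of that theorem for deviation bounds goes back to [12], [13].

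### B. Motivation and proposed approach

The (B)-theorem concerns symmetric sets, and a cone need have no symmetry. However, a pair of independent points can always be exchanged. We show that this symmetry, together with the scale invariance of a cone, is enough. The contributions are:

i. Sharp variance and tail bounds for the angle in any convex cone (Theorems 1 and 2).

ii. Outlier identification for the adapted threshold, with no knowledge of the cone (Theorem 3).

iii. For every mean angle, cones that attain these bounds asymptotically (Theorem 4).

iv. Exact recovery from as few as two inliers (Theorem 5).

## II. Problem setup and notations

The data are unit vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb S^{n-1}$. The inliers and outliers have index sets $\mathcal I$ and $\mathcal O$, with $N_{\mathcal I}=|\mathcal I|$ and $\gamma=|\mathcal O|/N$. As in [1],

$$\theta_{ij}=\arccos(\mathbf x_i^T\mathbf x_j),\qquad \phi_{ij}=\arccos|\mathbf x_i^T\mathbf x_j|,\qquad q_i=\min_{j\ne i}\phi_{ij}.$$

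**Definition 1** ([1]). An algorithm with output $\hat{\mathcal O}$ has the outlier identification property OIP($\varepsilon$) if $\mathbb P(\hat{\mathcal O}\supseteq\mathcal O)\ge1-\varepsilon$. It has the exact recovery property ERP($\varepsilon$) if $\mathbb P(\hat{\mathcal O}=\mathcal O)\ge1-\varepsilon$.

A *cone* means a closed convex cone $\mathcal C\subseteq\mathbb R^n$ with nonempty interior, possibly $\mathbb R^n$ itself. Let $\mu$ be the uniform law on $\mathcal C\cap\mathbb S^{n-1}$. Let $\mathbf x,\mathbf y$ be independent with law $\mu$, and let $\theta$ and $\phi$ be their angle and acute angle. Put

$$c=\mathbb E\cos\theta=\|\mathbb E\mathbf x\|^2,\qquad \alpha=\arccos c\in(0,\pi/2],\qquad \sigma=(n-2)^{-1/2}.$$

Fix a unit vector $\mathbf e$ with $\mathbb E\mathbf x=\sqrt c\,\mathbf e$. For the nonnegative orthant, $c\to2/\pi$ as $n\to\infty$. We take $n\ge3$ unless stated otherwise.

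**Assumption 1.** The outliers are independent with law $\mu$, and are independent of the inliers. Each inlier has law $\mu$. The inliers may depend on each other arbitrarily.

**Assumption 2.** Draw $\mathbf z\sim\mu$, and draw $\mathcal U$ uniformly among the $r$ dimensional subspaces containing $\mathbf z$. Given these, the inliers are independent and uniform on $\mathcal C\cap\mathcal U\cap\mathbb S^{n-1}$. The outliers are as in Assumption 1.

The pair $(\mathbf z,\mathcal U)$ has the rotation invariant law on incident pairs, conditioned on $\mathbf z\in\mathcal C$. So given $\mathcal U$, the point $\mathbf z$ is distributed like an inlier, and Assumption 2 implies Assumption 1. For $\mathcal C=\mathbb R^n$, Assumption 2 is the unstructured model of [1], [3]. If $\mathcal C$ has angular diameter below $\pi/2$, the outliers are structured in the sense of [1].

## III. Algorithm and features

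We study ROMA with the adaptation proposed in [1].

> **Algorithm 1: Adapted ROMA**
>
> 1. Compute $\bar\theta=N^{-2}\sum_{i,j}\theta_{ij}$.
> 2. Set $\hat\zeta=\bar\theta-\sigma C_N$.
> 3. Output $\hat{\mathcal O}=\{i: q_i>\hat\zeta\}$.

The algorithm takes $O(N^2n)$ operations and does not use $r$, $\gamma$ or $\mathcal C$. The mean includes the terms $\theta_{ii}=0$. Omitting them changes $\hat\zeta$ by $O(1/N)$, which affects none of our results when $n\le N^2$.

## IV. Theoretical analysis of the algorithm

We begin with two known inequalities.

**Lemma 1** ([11]). *Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$ conditioned on a convex set with nonempty interior. If $F$ is in the Gaussian Sobolev space $W^{1,2}$ and $\mathbb E_\nu\nabla F=0$, then*
$$\operatorname{var}_\nu(F)\le\tfrac12\mathbb E_\nu\|\nabla F\|^2.$$

The set need not be symmetric. Appendix A recalls the proof.

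**Lemma 2** (Bakry–Émery; see [10]). *Let $f$ be 1-Lipschitz on $(\mathbb S^{n-1})^k$ for the $\ell_2$ sum of the geodesic distances. Under $\mu^{\otimes k}$, for all real $\lambda$,*
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\sigma^2\lambda^2/2}.$$

This is the usual consequence of Ricci curvature $n-2$ on a convex domain. The angle $\theta$ is only $\sqrt2$-Lipschitz in $(\mathbf x,\mathbf y)$, which causes the loss described in Section I-A.

### A. Angles in a cone

**Theorem 1.** *For every cone, $\operatorname{var}(\cos\theta)\le1/n$, with equality only for $\mathcal C=\mathbb R^n$. If $n\ge12$, then also*
$$\operatorname{var}(\theta)\le\frac1{n-2}.$$

*Proof.* See Appendix B. ∎

Let $R,R'$ be $\chi_n$ variables, independent of each other and of $\mathbf x,\mathbf y$. Then $\mathbf X=R\mathbf x$ and $\mathbf Y=R'\mathbf y$ are independent standard Gaussian vectors conditioned on $\mathcal C$. Put $\kappa=(\mathbb ER)^2/n<1$. Lemma 1, applied to the norm on $\mathbb R^n$, gives $\operatorname{var}(R)\le1/2$. Hence

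$$\kappa\ge1-\frac1{2n},\qquad \arccos\kappa\le\frac1{\sqrt{n-1}}.\tag{1}$$

**Lemma 3.** *For $n\ge2$ and $|\rho|<1$,*
$$\mathbb E(1-\rho\kappa\cos\theta)^{-n}\le\mathbb Ee^{\rho\mathbf X^T\mathbf Y}\le(1-\rho)^{-n(1+\kappa c)/2}(1+\rho)^{-n(1-\kappa c)/2}.$$

*Proof.* Let $\mathbf S=(\mathbf X+\mathbf Y)/\sqrt2$ and $\mathbf T=(\mathbf X-\mathbf Y)/\sqrt2$. In these coordinates $\Omega=\mathcal C\times\mathcal C$ is a convex cone invariant under $\mathbf T\mapsto-\mathbf T$. Define
$$Z(s)=\int_\Omega\exp\big(-\tfrac12\|\mathbf S\|^2-\tfrac12e^s\|\mathbf T\|^2\big)\,d\mathbf S\,d\mathbf T .$$

Let $f=e^s\|\mathbf T\|^2/2$. Under the probability measure proportional to the integrand, $(\log Z)'=-\mathbb Ef$ and $(\log Z)''=\operatorname{var}(f)-\mathbb Ef$. In the coordinates $(\mathbf S,e^{s/2}\mathbf T)$ this measure is of the kind in Lemma 1. There $\|\nabla f\|^2=2f$, and $\mathbb E\nabla f=0$ by symmetry. So $\log Z$ is concave. At $s=0$ we have $\mathbb Ef=n(1-\kappa c)/2$, and therefore
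$$Z(s)\le Z(0)e^{-sn(1-\kappa c)/2}.$$

Since $2\mathbf X^T\mathbf Y=\|\mathbf S\|^2-\|\mathbf T\|^2$, rescaling $\Omega$ by $\sqrt{1-\rho}$ gives
$$\mathbb Ee^{\rho\mathbf X^T\mathbf Y}=(1-\rho)^{-n}\,Z\Big(\log\frac{1+\rho}{1-\rho}\Big)\Big/Z(0).$$
This proves the second inequality.

For the first, write $RR'=QW$ with $Q=(R^2+R'^2)/2$. The variable $Q$ is Gamma with shape $n$ and is independent of $W\in[0,1]$. So $\mathbb EW=\kappa$. Integrating out $Q$ gives $\mathbb Ee^{\rho\mathbf X^T\mathbf Y}=\mathbb E(1-\rho W\cos\theta)^{-n}$. Now apply Jensen's inequality in $W$. ∎

The tails of $\theta$ are governed by the binary divergence
$$D(a\|u)=\frac{1+a}2\log\frac{1+a}{1+u}+\frac{1-a}2\log\frac{1-a}{1-u}.$$

**Theorem 2.** *Let $n\ge2$. For every cone,*
$$\mathbb P(\cos\theta\ge u)\le e^{-nD(\kappa c\|\kappa u)}\quad(c\le u\le1),\tag{2}$$
*and the same bound holds for $\mathbb P(\cos\theta\le u)$ when $-1\le u\le c$. In particular, for $t\ge0$,*
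$$\mathbb P\Big(\phi\le\alpha-\frac{t+1}{\sqrt{n-1}}\Big)\le2e^{-t^2/2},\qquad \mathbb P\Big(\theta\ge\alpha+\frac{t+2}{\sqrt{n-1}}\Big)\le e^{-t^2/4}.\tag{3}$$

*Proof.* Markov's inequality and Lemma 3, with $\rho=\kappa(u-c)/(1-\kappa^2uc)$, give (2) and its counterpart.

For $0<b\le a\le\pi/2$, monotonicity of the sine gives
$$D(\cos a\|\cos b)=\int_b^a\frac{\cos s-\cos a}{\sin s}\,ds\ge\frac{(a-b)^2}2.$$
For all $a,b\in(0,\pi)$, Jensen's inequality gives
$$D(\cos a\|\cos b)\ge-2\log\cos\frac{a-b}2\ge\frac{(a-b)^2}4.$$

The angle $\arccos(\kappa\cos b)$ is the hypotenuse of a right spherical triangle with legs $b$ and $\arccos\kappa$. By (1) it differs from $b$ by at most $1/\sqrt{n-1}$. Also $\arccos(\kappa c)\in[\alpha,\pi/2]$. These facts give the second bound in (3). They also give the first with $\theta$ in place of $\phi$ and without the factor 2. The obtuse part of the event for $\phi$ obeys the same bound, because $D(a\|-u)\ge D(a\|u)$ for $a,u\ge0$. ∎

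### B. Validity of $\hat\zeta$

The inliers enter $\bar\theta$ and could push the threshold upward. The next lemma lets us control this using only the law of a single point.

**Lemma 4.**

*a) Let $\beta_i=\arccos(\mathbf x_i^T\mathbf e)$ and $\beta_0=\arccos\sqrt c$. For any unit vectors $\mathbf x_i$ we have $\bar\theta\le\pi/2$ and*
$$\bar\theta\le\alpha+\Big(\frac2N\sum_{i=1}^N(\beta_i-\beta_0)^2\Big)^{1/2}.$$

*b) Any random variable $\beta\in[0,\pi]$ satisfies $|\mathbb E\beta-\arccos\mathbb E\cos\beta|\le2\sqrt{\operatorname{var}(\beta)}$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Under Assumption 1, the following hold as $N\to\infty$, uniformly in $n$, $\mathcal C$ and the joint law of the inliers.*

*a) Adapted ROMA has OIP$(O(N^{-1/25}))$, uniformly in $\gamma$.*

*b) If $N_{\mathcal I}=o(N)$, it has OIP$(N^{-1+o(1)})$.*

*Proof.* Let $Z_i=(\beta_i-\mathbb E\beta_i)/\sigma$ and $\Delta^2=N^{-1}\sum_iZ_i^2$. Lemmas 2 and 4 give $|\mathbb E\beta_i-\beta_0|\le2\sigma$, and hence
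$$\bar\theta\le\alpha+\sigma(\sqrt2\Delta+3).$$

At most $N^2/2$ pairs contain an outlier, and each has law $\mu\otimes\mu$. So by (3), whenever $s\ge0$ and $\sqrt2s+4\le C_N$,
$$\mathbb P(\hat{\mathcal O}\not\supseteq\mathcal O)\le\mathbb P(\Delta>s)+N^2e^{-(C_N-\sqrt2s-4)^2/2}.\tag{4}$$

Averaging Lemma 2 over a Gaussian parameter gives $\mathbb Ee^{\lambda Z_i^2/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. By convexity, the same bound holds for any average of the $Z_i^2$.

a) Take $\lambda=0.99$ and $s=0.3\sqrt{\log N}$. The first term of (4) is at most $10N^{-0.044}$. The second is $O(N^{-0.05})$, since $(\sqrt6-0.3\sqrt2)^2/2>2.05$.

b) Take $\lambda=1/2$. By independence, $\sum_{\mathcal O}Z_i^2\le4N$ except with probability $2^{N/2}e^{-N}$. Also $\sum_{\mathcal I}Z_i^2\le8N_{\mathcal I}\log N$ except with probability $\sqrt2N^{-2}$. Apply (4) with $s^2=4+8(1-\gamma)\log N=o(\log N)$. ∎

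**Remark 1.** Adding $2\sqrt{\log N}$ to $C_N$ gives OIP$(N^{-1+o(1)})$ for every $\gamma$. To see this, take $s=\sqrt{2\log N}$ and $\lambda=1-1/\log N$ above.

**Remark 2.** Convexity is needed. On the union of two congruent thin cones with orthogonal axes, about half the angles are near $0$ and half near $\pi/2$. For large $N$ with $\log N=o(n)$, every outlier is then accepted with high probability.

### C. Sharpness

One might expect a smaller mean angle to permit a smaller margin. It does not.

**Theorem 4.** *Fix $c_0\in(0,1)$. There are cones $\mathcal C_n\subset\mathbb R^n$ with $c=c_0+O(1/n)$ for which the following hold as $n\to\infty$.*

*a) $\sqrt n(\theta-\alpha)$ converges in law to $\mathcal N(0,1)$, and $n\operatorname{var}(\theta)\to1$.*

*b) For fixed $u\in(c_0,1)$, $\mathbb P(\cos\theta\ge u)=e^{-nD(c_0\|u)+o(n)}$. The same holds for $\mathbb P(\cos\theta\le u)$ when $u\in(-1,c_0)$.*

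*c) Suppose that $\log N=o(n)$, $n\le N^2$ and all points are outliers. Use the threshold $\bar\theta-\sqrt{A\log N/n}$ with fixed $A\in(0,6]$. The probability of accepting some outlier tends to $1$ if $A<4$, and is at least $N^{2-A/2-o(1)}$ if $A\ge4$.*

*Proof.* See Appendix C. ∎

The margin of [1] corresponds to $A=6$. By Theorems 3b) and 4c), this is the smallest constant that gives failure probability $N^{-1+o(1)}$ on all cones when outliers dominate. That stays true even if the mean angle is known in advance.

### D. Inlier recovery

A rule that rejects everything also has OIP, so we must check that inliers are kept.

**Theorem 5.** *Consider a sequence of problems under Assumption 2 in which $N\to\infty$, $N_{\mathcal I}\ge2$, and $c$ stays in a compact subset of $(0,1)$. If*
$$\sqrt{\frac{\log N}n}+\frac1N=o\Big(\gamma^2\big(1-\tfrac rn\big)\Big),\tag{5}$$
*then adapted ROMA has ERP$(N^{-1+o(1)})$.*

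*Proof.* See Appendix D. ∎

For example, take the nonnegative orthant, $N=n^{10}$ and $r=n-\lfloor n^{2/3}\rfloor$. Two inliers are then identified exactly among all the outliers.

Nothing similar happens on the whole sphere. There $\hat\zeta\le\zeta$ by Lemma 4. For $r$ proportional to $n$, apply Lemma 2 within $\mathcal U$ with one inlier fixed. It shows that an inlier pair has $\phi_{ij}\le\zeta$ with probability at most $N^{-3r/n+o(1)}$. So the algorithm needs at least $N^{3r/n-o(1)}$ inliers. The cone helps because a random subspace meets it in a section with a smaller mean angle.

## V. Conclusion

Restricting uniform data to a convex cone can move the mean angle anywhere below $\pi/2$. It cannot raise the variance, or the lower tail to leading order, beyond the Gaussian values that ROMA assumes. This justifies the threshold adaptation of [1] and shows that its margin is optimal to leading order. We do not claim that the exponent $1/25$ or the restriction $n\ge12$ is best possible. Additive noise and the second stage of the algorithm in [1] have not been treated.

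## Appendix A: Proofs of Lemmas 1 and 4

*Proof of Lemma 1, following [11].* First let $d\nu=e^{-\Psi}dx$ with $\Psi$ smooth and $\nabla^2\Psi\succeq I$. Let $Lu=\operatorname{div}\nabla u-\nabla\Psi\cdot\nabla u$. Take smooth compactly supported $F$ and $u$, and put $\mathbf v=\mathbb E\nabla u$. Bochner's identity, followed by the Poincaré inequality for each partial derivative of $u$, gives
$$\mathbb E(Lu)^2\ge\mathbb E\|\nabla^2u\|_{\mathrm{HS}}^2+\mathbb E\|\nabla u\|^2\ge2\mathbb E\|\nabla u-\mathbf v\|^2+\|\mathbf v\|^2.$$

The functions $Lu$ are dense among the mean zero functions in $L^2(\nu)$. Therefore
$$\operatorname{var}(F)=\sup_u\big\{2\mathbb E(\nabla F\cdot\nabla u)-\mathbb E(Lu)^2\big\}\le\tfrac12\mathbb E\|\nabla F-\mathbb E\nabla F\|^2+\|\mathbb E\nabla F\|^2.$$

A Gaussian measure conditioned on a convex set is a weak limit of such measures, so it satisfies the same variance bound. Its density with respect to the Gaussian measure is bounded, so the bound extends to $F\in W^{1,2}$ by approximation. ∎

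*Proof of Lemma 4.* a) We use Schoenberg's positivity argument [14]. Let $\mathbf t=(\cos\beta_i)_i$. The Gram matrix $G$ of the data satisfies $G\succeq\mathbf t\mathbf t^T\succeq0$. By the Schur product theorem, the same holds for their entrywise powers. The Taylor coefficients of $\arcsin$ are nonnegative, so
$$\sum_{i,j}\arcsin G_{ij}\ge\sum_{i,j}\arcsin(t_it_j)\ge0.$$

Thus $\bar\theta\le N^{-2}\sum_{i,j}H(\beta_i,\beta_j)\le\pi/2$, where $H(a,b)=\arccos(\cos a\cos b)$. On $(0,\pi)^2$,
$$\|\nabla H\|^2=1-\frac{\sin^2a\,\sin^2b}{\sin^2H}\le1.$$
Since $H(\beta_0,\beta_0)=\alpha$, we get $H(\beta_i,\beta_j)\le\alpha+\big((\beta_i-\beta_0)^2+(\beta_j-\beta_0)^2\big)^{1/2}$. Average over $i,j$ and use concavity of the square root.

b) Let $a=\arccos\mathbb E\cos\beta$ and $b=\mathbb E\beta$. Then $\cos\frac a2$ and $\sin\frac a2$ are the $L^2$ norms of $\cos\frac\beta2$ and $\sin\frac\beta2$. By the triangle inequality in $L^2$,
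$$\big(\cos\tfrac a2-\cos\tfrac b2\big)^2+\big(\sin\tfrac a2-\sin\tfrac b2\big)^2\le\tfrac14\operatorname{var}(\beta).$$
The left side is the squared chord of an arc of length $|a-b|/2$, and that arc is at most twice its chord. ∎

## Appendix B: Proof of Theorem 1

Expanding the second inequality of Lemma 3 at $\rho=0$ gives $\operatorname{var}(\mathbf X^T\mathbf Y)\le n$. Equivalently,
$$\operatorname{var}(\cos\theta)\le\frac1n-(1-\kappa^2)c^2.$$
A cone other than $\mathbb R^n$ lies in a half space, so it has $c>0$. This proves the first claim.

Lemma 1 does not apply directly to $\theta$, whose gradient need not have mean zero. We add a radial correction that removes this mean and whose main contribution cancels from the two sides of the inequality.

**The test function.** Put
$$\xi=\frac{R^2+R'^2+1}2-n,\qquad h(\theta)=\frac{\tan(\theta/2)}{n-1},\qquad F=\theta+h(\theta)\xi .$$
Then $h'=w/(n-1)$, where $w=1/(1+\cos\theta)\ge1/2$. Also $\mathbb E\xi=1/2$ and $\operatorname{var}(\xi)=n$. Weighting the $\chi_n$ law by $R^{-j}$ turns it into $\chi_{n-j}$, which gives
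$$\mathbb ER=(n-1)\mathbb E\frac1R,\qquad \mathbb E\frac\xi R=0,$$
$$\mathbb E\frac1{R^2}=\sigma^2,\qquad \mathbb E\frac\xi{R^2}=-\frac{\sigma^2}2,\qquad \mathbb E\frac{\xi^2}{R^2}=\big(n-\tfrac34\big)\sigma^2 .$$

The gradient in $\mathbf X$ is a sum of two orthogonal vectors:
$$\nabla_{\mathbf X}F=-\frac{1+h'\xi}{R}\cdot\frac{\mathbf y-\mathbf x\cos\theta}{\sin\theta}+hR\,\mathbf x.\tag{6}$$
On the whole sphere, $(1+\cos\theta)/2$ has law Beta$(\frac{n-1}2,\frac{n-1}2)$, so $\mathbb Ew^2=(n-2)/(n-5)$. Hence $F$ and (6) are square integrable under the Gaussian measure. As $F$ is smooth outside a set of codimension $n-1$, it belongs to $W^{1,2}$.

**Applying Lemma 1.** Averaging (6) over the radii gives $\mathbb E(1/R)\,(\mathbf x-\mathbf y)/\sin\theta$. This is antisymmetric in $\mathbf x,\mathbf y$, so it has mean zero. The same is true of $\nabla_{\mathbf Y}F$. Lemma 1 on $\mathcal C\times\mathcal C$ now yields
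$$\operatorname{var}(F)\le\mathbb E\|\nabla_{\mathbf X}F\|^2=n\mathbb Eh^2+\sigma^2\,\mathbb E\big[1-h'+(n-\tfrac34)h'^2\big].$$

Conditioning on $\theta$ gives $\operatorname{var}(F)=\operatorname{var}(\theta+h/2)+n\mathbb Eh^2$, so the terms $n\mathbb Eh^2$ cancel. The function $\theta+h/2$ has derivative at least $1+\frac1{4(n-1)}$. Therefore
$$\Big(1+\frac1{2(n-1)}\Big)\operatorname{var}(\theta)\le\sigma^2\Big(1+\frac J{n-1}\Big),\qquad J=\mathbb E\Big[\frac{n-3/4}{n-1}w^2-w\Big].$$
It remains to show that $J\le1/2$.

**Comparison with the sphere.** Two uniform points of the sphere, conditioned to be at angle $s$, can be generated by choosing a uniform great circle and then a uniform arc of length $s$ on it. Almost every great circle meets $\mathcal C$ in the whole circle or in an arc of some length $l\in[0,\pi]$. Both points then lie in $\mathcal C$ with probability $1$ or $(l-s)_+/(2\pi)$, respectively. Both expressions are nonincreasing in $s$.

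So the law of $\theta$ has a nonincreasing density relative to its law on the sphere, and is stochastically smaller. The integrand in $J$ increases with $\theta$, so $J$ is largest on the sphere. There $\mathbb Ew\ge1$ by Jensen's inequality. For $n\ge12$ we conclude that
$$J\le\frac{n-3/4}{n-1}\cdot\frac{n-2}{n-5}-1\le\frac{45}{44}\cdot\frac{10}7-1<\frac12.\qquad∎$$

## Appendix C: Proof of Theorem 4

Let $\ell=\lceil c_0n\rceil$ and $k=n-\ell$. Take $\mathcal C_n=\mathbb R^k\times\mathcal L$, where $\mathcal L\subset\mathbb R^\ell$ is a circular cone with unit axis $\mathbf a$ and half aperture $1/n$.

A uniform point of this cone lies within angle $1/n$ of $(\sqrt{1-B}\,\mathbf u,\sqrt B\,\mathbf a)$. Here $B\sim\text{Beta}(\ell/2,k/2)$, and $\mathbf u$ is uniform on $\mathbb S^{k-1}$ and independent of $B$. With $V_{ij}=\mathbf u_i^T\mathbf u_j$,
$$\cos\theta_{ij}=\sqrt{B_iB_j}+\sqrt{(1-B_i)(1-B_j)}\,V_{ij}+O(1/n).\tag{7}$$
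In particular $c=c_0+O(1/n)$.

a) The variables $\sqrt n(B_i-c_0)$ and $\sqrt nV_{12}$ are asymptotically centred normal, with variances $2c_0(1-c_0)$ and $1/(1-c_0)$. By (7), $\sqrt n(\cos\theta-c_0)$ is asymptotically centred normal with variance
$$c_0(1-c_0)+(1-c_0)=1-c_0^2.$$
The delta method gives the limit law of $\theta$. This implies $\liminf n\operatorname{var}(\theta)\ge1$, and Theorem 1 gives the matching upper bound.

b) By Stirling's formula, $-\frac1n$ times the log density of $(B_1,B_2,V_{12})$ converges locally uniformly on $(0,1)^2\times(-1,1)$. Its limit at $(y,y,v)$ is
$$c_0\log\frac{c_0}y+(1-c_0)\log\frac{1-c_0}{(1-y)\sqrt{1-v^2}}.$$
Choose $y=c_0(1+u)/(1+c_0)$ and $v=(u-c_0)/(1-c_0u)$. Then $y+(1-y)v=u$, and the limit equals $D(c_0\|u)$. So $\cos\theta$ falls in any fixed neighbourhood of $u$ with probability at least $e^{-nD(c_0\|u)+o(n)}$. Continuity of $D$ gives the lower bounds, and Theorem 2 gives the upper bounds.

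c) Fix $A'\in(A,8)$ and put
$$t=\sqrt{\frac{A'\log N}n},\qquad v=\frac t{\sqrt{1-c_0^2}},\qquad y=c_0+c_0(1-c_0)v .$$
Since $n^{-1/2}\ll t\ll1$, a second order expansion of the same log densities gives
$$\mathbb P(B\ge y)=N^{-\frac{A'c_0}{4(1+c_0)}+o(1)},\qquad p:=\mathbb P(V_{12}\ge v)=N^{-\frac{A'}{2(1+c_0)}+o(1)}.$$

The first exponent exceeds $-1$. So with probability tending to one, the number $M$ of indices with $B_i\ge y$ is within a factor 2 of its mean. Condition on such values of the $B_i$. The events $\{V_{ij}\ge v\}$ are pairwise independent, by rotation invariance. By the second moment inequality, one of them occurs among these $M$ indices with probability at least $\Lambda/(1+\Lambda)$, where
$$\Lambda=\binom M2p=N^{2-A'/2+o(1)}.$$

The function $\cos a\cos b+v\sin a\sin b$ is concave in each variable on $[0,\arccos\sqrt y]^2$, so its minimum is at a corner. For large $n$ this minimum is
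$$y+(1-y)v=c_0+t\sqrt{1-c_0^2}+O(t^2).$$
By (7), the pair just found has $\theta_{ij}\le\alpha-(1-o(1))t$.

Finally, $\bar\theta$ is $2/\sqrt N$-Lipschitz in the data. By Lemma 2, Lemma 4b) and Theorem 1,
$$\bar\theta\ge\alpha-3\sigma-\pi/N=\alpha-o(t)$$
except with probability $e^{-N/8}$. Since $A'>A$, the pair is then accepted. If $A<4$, choose $A'<4$. Otherwise let $A'\downarrow A$. ∎

## Appendix D: Proof of Theorem 5

Put $\delta=\sqrt{\log N/n}$ and $\tau=(n-r)/(n-1)$. By (5), $\delta=o(\tau)$. The estimates on the data below hold simultaneously with probability $1-O(N^{-2})$. Their constants depend only on the compact set containing $c$.

**The section has a smaller mean angle.** Let $\mathbf m_{\mathcal U}=\mathbb E[\mathbf z\mid\mathcal U]$ and $\alpha_{\mathcal U}=\arccos\|\mathbf m_{\mathcal U}\|^2$. By Lemma 2, the point $\mathbf z$ and all inliers have inner product $\sqrt c+O(\delta)$ with $\mathbf e$. So does $\mathbf m_{\mathcal U}$, by the conditional Jensen inequality applied to the moment generating function.

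Let $P$ be the orthogonal projection onto $\mathcal U$. Given $\mathbf z$,
$$1-\|P\mathbf e\|^2=\big(1-(\mathbf z^T\mathbf e)^2\big)B,$$
where $B$ is distributed as the squared norm of $n-r$ coordinates of a uniform point of $\mathbb S^{n-2}$. By Lemma 2, $B=\tau+O(\delta)$. Hence $\|P\mathbf e\|^2=1-\tau(1-c)+O(\delta)$.

Vectors in $\mathcal U$ have the same inner product with $\mathbf e$ as with $P\mathbf e$. So $\mathbf m_{\mathcal U}$ and all inliers have inner product $\sqrt{c_*}+O(\delta)$ with the unit vector $P\mathbf e/\|P\mathbf e\|$, where
$$c_*=\frac c{1-\tau(1-c)},\qquad c_*\ge c+\tau c(1-c),\qquad 1-c_*\le\frac r{cn}.$$

This has two consequences. First, $\|\mathbf m_{\mathcal U}\|^2\ge c_*-O(\delta)$, so
$$\alpha-\alpha_{\mathcal U}\ge g:=\tfrac12\tau c(1-c).$$
Second, $\alpha_{\mathcal U}$ and all angles between inliers are $O(\sqrt{r/n+\delta})$.

**All angles concentrate.** Let $\omega=\delta$ if $r\ge n/2$, and $\omega=\sqrt\delta$ otherwise. We claim that $\theta_{ij}=\alpha_{\mathcal U}+O(\omega)$ for all distinct inliers.

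For $r\le\delta n$ this is the second consequence above. For $r>\delta n$, apply (3) within $\mathcal U$ to the cone $\mathcal C\cap\mathcal U$. This cone has nonempty relative interior, since $\mathbf z$ is almost surely interior to $\mathcal C$. The resulting error is $O(\sqrt{\log N/r})=O(\omega)$, which proves the claim.

Again by (3), all other angles between distinct points equal $\alpha+O(\delta)$. In both cases for $\omega$, condition (5) gives $\omega+1/N=o(\gamma g)$.

**Inliers are accepted.** A fraction $(1-\gamma)^2$ of the terms of $\bar\theta$ involve only inliers, and the diagonal contributes an error $O(1/N)$. Since $1-(1-\gamma)^2\ge\gamma$ and $\sigma C_N=O(\delta)$,
$$\hat\zeta\ge\alpha_{\mathcal U}+\gamma g-O(\omega+1/N).$$
This exceeds every angle between inliers. As $N_{\mathcal I}\ge2$, all inliers are accepted.

**Outliers are rejected.** If $1-\gamma<(\delta/g)^{1/4}$, then $N_{\mathcal I}=o(N)$ and Theorem 3b) applies. Otherwise $(1-\gamma)^2g\ge\sqrt{\delta g}\gg\delta$. Every angle between inliers is at most $\alpha-g/2$, so
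$$\bar\theta\le\alpha+O(\delta)-(1-\gamma)^2g/2\le\alpha .$$
By (3) and a union bound, some outlier is accepted with probability at most
$$O(N^{-2})+N^2e^{-(C_N-1)^2/2}=N^{-1+o(1)}.\qquad∎$$

## References

[1] V. Menon and S. Kalyani, "Structured and unstructured outlier identification for robust PCA: A non iterative, parameter free algorithm," arXiv:1809.04445, 2018.

[2] T. Cai, J. Fan and T. Jiang, "Distributions of angles in random packing on spheres," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] M. Rahmani and G. Atia, "Coherence pursuit: Fast, simple, and robust principal component analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, 2012.

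[6] T. Pham, "Exact detection threshold of the packing test," arXiv:2608.00445, 2026.

[7] H. Jiang, Y. T. Lee and S. Vempala, "A generalized central limit conjecture for convex bodies," in *Geometric Aspects of Functional Analysis*, Springer, 2020.

[8] T. Liu, "Stein kernels and normal approximation for log-concave bilinear forms," arXiv:2608.27657, 2026.

[9] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, vol. 51, 2014.

[10] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[11] D. Cordero-Erausquelin, M. Fradelizi and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[12] R. Latała and K. Oleszkiewicz, "Small ball probability estimates in terms of width," *Studia Math.*, vol. 169, 2005.

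[13] B. Klartag and R. Vershynin, "Small ball probability and Dvoretzky's theorem," *Israel J. Math.*, vol. 157, 2007.

[14] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.
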